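# Honest Confidence Regions for Low Level Sets: Sharp Lower Bounds and a Staircase of Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing confidence regions for density level sets are justified at a fixed level. We determine how far the level can be lowered when coverage $1-\alpha$ is required over a known Hölder ball on $\mathbb R^d$. The answer depends on $\lambda_n$, the expected number of observations in the lightest admissible bump that reaches the level. For every sample size and every density in the ball, we compute the largest probability with which a region can have finite volume. If $\lambda_n$ has a finite limit above $\log(1/\alpha)$ and the density has regular polynomial tails, the optimal volume is a power of the volume of the superlevel set. The exponent is an explicit step function of the limit and of $\alpha$, so the rate itself depends on the confidence level. For regular light or heavy tails, a different step function governs how far outward a region must reach. For $1\ll\lambda_n\ll\log n$ we find the sharp constants of both problems on the logarithmic scale, and they differ by the factor $e$.

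## 1 Introduction

Let $X_1,\dots,X_n$ be independent observations from a density $f$ on $\mathbb R^d$, $d\ge1$. For a density $g$ and $t>0$ write
$$\mathcal L_t(g)=\{x: g(x)\ge t\},\qquad \mathcal M_t(g)=\{x:g(x)=t\},$$
and omit the argument when $g=f$. This paper asks how small the level $c$ can be if informative confidence regions for $\mathcal M_c$ and $\mathcal L_c$ are to exist, and how large such regions must then be.

For fixed $c$, regions based on a kernel estimator $\hat f$ were developed by Mammen and Polonik (2013), Chen et al. (2017) and Qiao and Polonik (2019). Telschow et al. (2023) give a general framework. Qiao and Polonik compare *vertical* regions $\hat f^{-1}[c-\hat\delta_n,c+\hat\delta_n]$ with *horizontal* regions, which are tubes around $\hat f^{-1}(c)$. In their Section 4 they point out that at a low level $c-\hat\delta_n$ may be negative, so that a vertical region loses its outer boundary. The effect is visible in their simulations, but asymptotics with fixed $c$ cannot describe it. Low levels are the ones used in anomaly detection, so it matters whether a better method could avoid the difficulty.

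We use the following framework. Fix $\beta,L>0$ and $0<\alpha<1$. Put $\ell=\lceil\beta\rceil-1$, $\gamma=\beta-\ell$ and
$$[g]=\sup_{x\ne y}\frac{\|D^\ell g(x)-D^\ell g(y)\|}{\|x-y\|^{\gamma}},$$
with the operator norm in the numerator. Let $\Sigma$ be the set of probability densities with $[g]\le L$. The smoothness assumed by Qiao and Polonik corresponds to $\beta=4$. A possibly randomized region $\hat C$ with measurable graph is *honest* if
$$\inf_{g\in\Sigma}\mathbb P_g\big(\mathcal M_c(g)\subset\hat C\big)\ge1-\alpha .$$
All regions constructed below cover the larger set $\mathcal L_c(g)$. Every theorem therefore also holds for outer confidence sets for $\mathcal L_c$.

Write $|\cdot|$ for Lebesgue measure. We assess a region at the true density $f$ by its volume, and by the superlevel set of $f$ that includes it:
$$\pi_n^{\rm vol}(v)=\sup_{\hat C\text{ honest}}\mathbb P_f(|\hat C|\le v),\qquad 
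\pi_n^{\rm inc}(t)=\sup_{\hat C\text{ honest}}\mathbb P_f(\hat C\subset\mathcal L_t).$$
Both are at least $\alpha$, since one may report $\emptyset$ with probability $\alpha$ and $\mathbb R^d$ otherwise. Define
$$\kappa=\inf\Big\{\int\psi:\ \psi\ge0,\ \psi(0)=1,\ [\psi]\le1\Big\},\qquad r=(c/L)^{1/\beta},\qquad m(c)=\kappa c r^d,\qquad \lambda_n=n\,m(c).$$
Thus $m(c)$ is the mass of the lightest admissible bump of height $c$.

Our results are as follows.

1. For every $n$ and every $f\in\Sigma$, the supremum of the probability that an honest region has finite volume is $\min\{1,\alpha(1-m(c))^{-n}\}$, provided $m(c)<1$ (Theorem 2.1).
2. If $\lambda_n\to\lambda\in(0,\infty)$ and $f$ has regular tails, we find the exact limit of $\pi_n^{\rm inc}$, and for polynomial tails that of $\pi_n^{\rm vol}$. The optimal exponents are step functions of $(\lambda,\alpha)$, and they differ between the two criteria (Theorem 3.1).
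3. Under the same tail conditions, we find sharp thresholds on the logarithmic scale when $1\ll\lambda_n\ll\log n$ (Theorem 3.2).
4. If $c\to0$, $\lambda_n\gg\log n$ and $d\ge2$, a region of vertical type is rate optimal for inclusion at densities with regular tails (Theorem 3.3). If $\lambda_n\le(1-\delta)\log n$, vertical and horizontal regions with deterministic tuning and a compactly supported kernel are either not honest or of infinite volume (Proposition 3.1).

Known lower bounds for level set estimation, such as those of Tsybakov (1997), Rigollet and Vert (2009) and Singh et al. (2009), concern a fixed level. Patschkowski and Rohde (2016) obtain estimation rates that improve where the density is small, and Cai et al. (2011) estimate extreme level sets under regular variation. Neither paper treats confidence regions.

The closest work on inference that we know is discrete. Painsky (2022) bounds the largest probability of an unseen symbol by a data-independent quantity that is nearly tight in the worst case; see also Colombi et al. (2026). Proposition 3.1 is a continuous analogue of that worst case. Theorems 3.1 and 3.2 concern what remains possible below it at a given density.

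Several ideas are borrowed. Hiding a small mass far away goes back to Bahadur and Savage (1956); see also Donoho (1988). Sparse mixture bounds go back to Ingster (1997), and Arias-Castro and Wang (2015) treat Poisson counts. Dümbgen (2003) proves sharp bounds for honest bands at a fixed function. A separate treatment of the tail of a Hölder density appears in goodness-of-fit testing (Balakrishnan and Wasserman, 2019; Chhor and Carpentier, 2021). The layers in which a sample forms clusters of a given size are those of topological "crackle" (Adler et al., 2014; Owada and Adler, 2017).

Section 2 treats finite volume, and Section 3 contains the main results and constructions. Sections 4 and 5 give geometric and numerical interpretations, and Section 6 concludes. Proofs are in Section 7 and the Appendix.

## 2 Confidence regions of finite volume

**Theorem 2.1.** *Let $n\ge1$ and $m(c)<1$. For every $f\in\Sigma$,*
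$$\sup_{\hat C\text{ honest}}\mathbb P_f(|\hat C|<\infty)=\min\Big\{1,\frac{\alpha}{(1-m(c))^{n}}\Big\}.$$
*If $(1-m(c))^n<\alpha$, there is an honest region that is always bounded.*

**Remark 2.1.** a) For large $n$ the transition is at $\lambda_n=\log(1/\alpha)$, that is, at
$$c=\{L^{d/\beta}\log(1/\alpha)/(\kappa n)\}^{\beta/(\beta+d)}.$$
The obstruction is present at every density, including compactly supported ones.

b) We always have $0<\kappa<\infty$. For $\beta\le1$ the minimizer is $(1-\|x\|^\beta)_+$. For $\beta=d=2$ we have $\kappa=7\pi/6$ (Lemma 8.1).

## 3 Optimal confidence regions at low levels

From now on $f$ is fixed and $c=c_n\to0$.

**Assumptions.**

**(T1)** $f>0$, $[f]<L$, and the seminorm of $f$ restricted to $\{\|x\|\ge R\}$ tends to zero as $R\to\infty$.

**(T2)** $f$ is continuously differentiable, and $\|\nabla\log f\|\le C_0(1+|\log f|)$ for some $C_0$.

**(T3)** For some $\xi\in[0,1)$, $|\{t\le f<2t\}|=t^{-\xi+o(1)}$ as $t\downarrow0$.

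**(T4)** $t\mapsto|\mathcal L_t|$ is regularly varying at zero with index $-\xi$, where $0<\xi<1$.

Assumption (T4) implies (T3) and is needed only for statements about volume. For any $\beta$ and any $L>[f]$, nondegenerate normal densities satisfy (T1)–(T3) with $\xi=0$. Student densities with $q$ degrees of freedom satisfy (T1)–(T4) with $\xi=d/(d+q)$.

### 3.1 Bounded $\lambda_n$

For $k\ge1$ let $F_k(\lambda)=\mathbb P({\rm Poi}(\lambda)<k)$, and put
$$A_k(\lambda)=\max_{j\in\{1,2,\dots\}}\Big\{F_k(\lambda)^j-\big(F_k(\lambda)-e^{-\lambda}\big)^j\Big\},\qquad a_k=\frac{k+d/\beta}{k-\xi},\qquad a_0=\infty .$$
The exponents $a_k$ decrease to 1. Both $F_k$ and $A_k$ are continuous in $\lambda$, are nondecreasing in $k$, equal $e^{-\lambda}$ at $k=1$, and tend to 1 as $k\to\infty$. Moreover $A_k\le F_k$.

**Theorem 3.1.** *Suppose that (T1)–(T3) hold and $\lambda_n\to\lambda\in(0,\infty)$. Let $k\ge1$ and $a_k<a<a_{k-1}$. Then*
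$$\pi_n^{\rm inc}(c^{a})\longrightarrow\min\Big\{1,\frac{\alpha}{F_k(\lambda)}\Big\}.$$
*If (T4) also holds, then*
$$\pi_n^{\rm vol}\big(|\mathcal L_c|^{a}\big)\longrightarrow\min\Big\{1,\frac{\alpha}{A_k(\lambda)}\Big\}.$$

Monotonicity in $a$ gives the following.

**Corollary 3.1.** *Suppose that (T1)–(T4) hold, $\lambda_n\to\lambda\in(0,\infty)$, and $A_k(\lambda)\le\alpha<A_{k+1}(\lambda)$. For $a>a_k$ there are honest regions with $\mathbb P_f(|\hat C|\le|\mathcal L_c|^a)\to1$. For $a<a_k$ there are none.*

Such a $k$ exists whenever $\lambda\ge\log(1/\alpha)$.

**Remark 3.1.** Outside $\mathcal L_{c^a}$, a sample from $f$ contains many clusters of $k-1$ points at scale $r$, but no cluster of $k$ points. A bump placed there goes unnoticed if it produces fewer than $k$ observations, which has probability $F_k(\lambda)$.

Under the volume criterion one can afford a small ball around every outlying observation, so only an *empty* bump is missed. An adversary then uses $j$ bumps, and succeeds when at least one is empty and none produces $k$ observations. The best choice of $j$ gives $A_k(\lambda)$.

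### 3.2 Sublogarithmic $\lambda_n$

Put $\theta=\xi+d/\beta$ and $\bar a_n(b)=1+b\theta/\lambda_n$ for $b>0$.

**Theorem 3.2.** *Suppose that (T1)–(T3) hold, $\lambda_n\to\infty$ and $\lambda_n=o(\log n)$. Then*
$$\pi_n^{\rm inc}\big(c^{\bar a_n(b)}\big)\longrightarrow\begin{cases}\alpha,&b<1,\\1,&b>1.\end{cases}$$
*If (T4) also holds, then*
$$\pi_n^{\rm vol}\big(|\mathcal L_c|^{\bar a_n(b)}\big)\longrightarrow\begin{cases}\alpha,&b<1/e,\\1,&b>1/e.\end{cases}$$

The constant $e$ arises because the Poisson rate function $I(x)=x\log x-x+1$ satisfies $I(0)=I(e)$. On the exponential scale, an empty bump is as likely as one with $e\lambda_n$ observations.

### 3.3 The range of vertical methods

Put $\epsilon_n=(\log n/\lambda_n)^{\beta/(2\beta+d)}$.

**Theorem 3.3.** *Suppose that $d\ge2$, (T1) and (T2) hold, $c\to0$ and $\liminf\lambda_n/\log n>0$. There is $b_0>0$ with $\pi_n^{\rm inc}((1-b_0\epsilon_n)c)\to\alpha$. If $\epsilon_n\to0$, there is $b_1<\infty$ with $\pi_n^{\rm inc}((1-b_1\epsilon_n)c)\to1$, and this is attained by the region (7.9), which thresholds kernel estimators.*

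This rate is the one suggested by Patschkowski and Rohde (2016), and we include it to cover the remaining levels.

**Proposition 3.1.** *Let $\lambda_n\le(1-\delta)\log n$ for some $\delta>0$. Suppose that $\hat C\subset\bigcup_iB(X_i,h_n)$ always, for an arbitrary deterministic $h_n<\infty$. Then $\inf_{g\in\Sigma}\mathbb P_g(\mathcal M_c(g)\subset\hat C)\to0$.*

Here $B(x,h)$ is the closed ball. For a compactly supported kernel and a deterministic bandwidth, the proposition covers tubes of deterministic radius and vertical regions of deterministic half-width less than $c$. A half-width of at least $c$ gives infinite volume. The proposition does not cover bootstrap calibration, whereas the lower bounds in the theorems apply to every honest region.

### 3.4 Construction of the regions

Let $\kappa_T$ be defined like $\kappa$, but with the integral restricted to $B(0,T)$. Then $\kappa_T\uparrow\kappa$ (Lemma 8.1). Fix a large $T$ and put
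$$\rho=Tr,\qquad \lambda_n'=(n-n^{2/3})\kappa_Tcr^d .$$
Draw $n^*\sim{\rm Poi}(n-n^{2/3})$, and let $\mathcal N(B)$ count the points among $X_1,\dots,X_{n^*}$ that lie in $B$. Choose a deterministic *core* $G\subset\mathbb R^d$ and integers $1\le s\le k$.

We raise an *alarm* if $n^*>n$, or if $\mathcal N(B(x,\rho))\ge k$ for some $x\notin G$. After an alarm we report $\mathbb R^d$. Otherwise we report
$$\hat C^{\rm inc}=G\qquad\text{or}\qquad \hat C^{\rm vol}=G\cup\{x:\mathcal N(B(x,3\rho))\ge s\}.$$
For $s=1$ the added set is the support estimator of Devroye and Wise (1980).

**Proposition 3.2.** *For every $g\in\Sigma$ and every core, with $F_s$ and $F_k$ evaluated at $\lambda_n'>0$,*
$$\mathbb P_g\big(\mathcal L_c(g)\not\subset\hat C^{\rm inc}\big)\le F_k,\qquad
\mathbb P_g\big(\mathcal L_c(g)\not\subset\hat C^{\rm vol}\big)\le\max_{j\ge1}\big\{F_k^j-(F_k-F_s)^j\big\}\le\frac{F_s}{1-F_k}.$$

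**Remark 3.2.** The upper bounds in Theorems 3.1 and 3.2 use the core $G=\mathcal L_t$. Coverage does not depend on this choice, and in two standard cases no knowledge of $f$ is needed.

a) Let $f$ be a decreasing function of $\|x\|$. Report the smallest ball about the origin that contains all $x$ for which $B(x,\rho)$ holds at least $k$ observations. By (7.1) below, applied at the farthest point of $\mathcal L_c(g)$, the error probability is at most $\mathbb P({\rm Bin}(n,\kappa_Tcr^d)<k)$. The ball lies in $\mathcal L_t$ except on the event bounded in (7.5).

b) Let $f(x)\asymp(1+\|x\|)^{-\tau}$ with unknown $\tau=d/\xi$. Set aside $n_0=\lceil\sqrt n\rceil$ observations and put $\hat\tau=d+\log n_0/\log\max_{i\le n_0}\|X_i\|$. Then $\hat\tau-\tau=O_P(1/\log n)$. Compute $\hat t$ by substituting $d/\hat\tau$ for $\xi$ in $t=c^{a_k+\delta}$ or $t=c^{\bar a_n(b)}$, and take $G=B(0,\hat t^{-1/\hat\tau})$. This core lies between $\mathcal L_{Mt}$ and $\mathcal L_{t/M}$ with $M=O_P(1)$. Constant factors in $t$ do not affect the conclusions drawn from (7.5) and (7.6).

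## 4 Size of confidence regions and geometry

1\. The inclusion criterion measures outward horizontal error. For the standard normal density, $\mathcal L_{c^a}$ is a ball whose radius is $\sqrt a+o(1)$ times that of $\mathcal L_c$. Suppose that $\lambda_n\to\lambda$ and $F_k(\lambda)\le\alpha<F_{k+1}(\lambda)$. The smallest factor by which an honest region overshoots the radius, with probability tending to one, is then $\sqrt{1+d/(k\beta)}$. In the range of Theorem 3.2 the smallest outward error is asymptotic to
$$\frac{d}{\beta\lambda_n}\sqrt{\tfrac12\log(1/c)} .$$
It tends to zero exactly when $\lambda_n\gg\sqrt{\log n}$.

2\. For polynomial tails, the volume of a region and its extent are governed by different staircases. The region $\hat C^{\rm vol}$ consists of a core and many small distant islands. A region that is a superlevel set of $f$ at a data-driven level is subject to the inclusion bound, and its optimal volume can be larger by a power of $n$. Spurious components thus make a smaller volume possible.

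3\. Proposition 3.1 shows that the islands alone do not give coverage. Coverage comes from the alarm: a density with many light bumps outside the core will probably leave one of them empty, but it will also probably reveal another through a large cluster.

## 5 Numerical illustrations

**The low-level simulation of Qiao and Polonik.** Their Case 3 uses the standard bivariate normal density and $c=0.05/(2\pi)$. Take $\beta=2$ and the smallest valid constant, $L=1/(2\pi)$. Then $m(c)=7/4800$. By Theorem 2.1, an honest 90% region that is always bounded exists if and only if $n\ge1578$. At $n=200$ and $n=1000$, every honest 90% region has infinite volume with probability at least $0.86$ and $0.56$, respectively.

Their vertical region (V), truncated to the support of $\hat f$, has mean volume $36.17$, $37.37$ and $13.51$ at $n=200$, $1000$ and $5000$. The improvement begins in the interval that contains our threshold. The comparison is only indicative, since they assume four derivatives and do not claim uniform coverage.

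**Dependence on the confidence level.** Take the bivariate Cauchy density, for which $\xi=2/3$, with $\beta=4$, $L>[f]$ and $\lambda=3$.

| $k$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $a_k$ | 9/2 | 15/8 | 3/2 | 27/20 | 33/26 | 39/32 |
| $F_k(3)$ | .0498 | .199 | .423 | .647 | .815 | .916 |
| $A_k(3)$ | .0498 | .0498 | .0498 | .0620 | .0984 | .180 |

The optimal volume exponent is $33/26$ at 90% confidence and $3/2$ at 95%. The inclusion exponent is $9/2$ in both cases. At 99%, every honest region has infinite volume with limiting probability at least $0.79$.

## 6 Conclusion

Under uniform coverage over a Hölder ball, the loss of the outer boundary at low levels is partly intrinsic. No method avoids it below $\lambda_n\approx\log(1/\alpha)$. Between that point and $\lambda_n\approx\log n$, deterministically tuned kernel regions fail, but other regions succeed. Under our tail conditions their best possible size is described by Theorems 3.1 and 3.2.

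We have not determined sharp constants for $\lambda_n\gtrsim\log n$, the behavior exactly at $a=a_k$, or the optimal volume for light tails.

## 7 Proofs

Constants $C$ may change from line to line. Call $\psi$ a *bump* if it is nonnegative and compactly supported, with $\psi(0)=1$ and $[\psi]<1$. By Lemma 8.1, the ratio $\sigma=\kappa^{-1}\int\psi$ can be made arbitrarily close to 1.

If $g\in\Sigma$ and $g(x)\ge c$, then $y\mapsto g(x+ry)/g(x)$ is admissible in the definition of $\kappa_T$. Hence
$$\int_{B(x,Tr)}g\ \ge\ \kappa_Tcr^d\qquad\text{for all }x\in\mathcal L_c(g).\tag{7.1}$$
In particular, all superlevel sets of $g$ at positive levels are compact.

### 7.1 Proof of Theorem 2.1

Take a bump with $w=\sigma m(c)<1$. Let $f_R=f\chi_R/\int f\chi_R$, where $\chi_R$ is the cutoff of Lemma 8.1(b). For large $R$ we have $(1-w)[f_R]<L$. Put
$$g_y=(1-w)f_R+c\,\psi\big((\cdot-y)/r\big).$$
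Both summands have compact support and seminorm less than $L$. So there is $R'$ such that $g_y\in\Sigma$ and $g_y(y)=c$ whenever $\|y\|\ge R'$. For such $y$, honesty and $g_y\ge(1-w)f_R$ give
$$\alpha\ge\mathbb P_{g_y}(y\notin\hat C)\ge(1-w)^n\,\mathbb P_{f_R}(y\notin\hat C).$$
Average over $R'\le\|y\|\le R''$ and let $R''\to\infty$. On $\{|\hat C|<\infty\}$ the proportion of $y$ outside $\hat C$ tends to one. By the theorems of Fubini and Fatou, $\mathbb P_{f_R}(|\hat C|<\infty)\le\alpha(1-w)^{-n}$. Now let $R\to\infty$, so that $f_R\to f$ in $L^1$, and then let $\sigma\downarrow1$.

Conversely, consider $B(0,\max_i\|X_i\|+Tr)$. If $\mathcal L_c(g)$ is nonempty, let $x^*$ be a point of it with largest norm. The ball covers $\mathcal L_c(g)$ unless $B(x^*,Tr)$ contains no observation. By (7.1) this has probability at most $e_T=(1-\kappa_Tcr^d)^n$. Report the ball with probability $\min(1,\alpha/e_T)$ and $\mathbb R^d$ otherwise. Since $e_T\to(1-m(c))^n$, both remaining assertions follow. $\square$

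### 7.2 Proofs of Propositions 3.1 and 3.2

*Proposition 3.1.* Take a bump with $\sigma(1-\delta)<1$, and let $J=\lfloor1/(\sigma m(c))\rfloor$. Add $J$ translates of $c\psi(\cdot/r)$ and normalize. The normalizing factor lies in $[1,1+o(1)]$. If the supports are far enough apart, the resulting density $g$ belongs to $\Sigma$ for large $n$. We also take them more than $h_n$ apart.

Each support has probability $1/J$ and meets $\mathcal M_c(g)$, so coverage requires an observation in every support. But $n\le(1-\delta')J\log J$ for some $\delta'>0$. By the coupon collector theorem, some support is empty with probability tending to one. $\square$

*Proposition 3.2.* Extend the sample to an infinite sequence, so that $\mathcal N$ is a Poisson process. We may assume that $\mathcal L_c(g)\setminus G$ is nonempty. Choose a maximal subset $y_1,\dots,y_j$ of it with pairwise distances greater than $2\rho$. The counts $\mathcal N(B(y_i,\rho))$ are independent and Poisson, with means $\eta_i\ge\lambda_n'$ by (7.1).

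If $\hat C^{\rm inc}$ fails, the first count is less than $k$. This gives the first bound.

If $\hat C^{\rm vol}$ misses a point $x\in\mathcal L_c(g)$, then all counts are less than $k$. By maximality, $B(x,3\rho)$ contains some $B(y_i,\rho)$, whose count is therefore less than $s$. The probability that all counts are below $k$ and some count is below $s$ equals
$$\prod_{i\le j}F_k(\eta_i)\cdot\Big\{1-\prod_{i\le j}\Big(1-\frac{F_s(\eta_i)}{F_k(\eta_i)}\Big)\Big\}.$$
The Poisson family has monotone likelihood ratio, so $F_k$ and $F_s/F_k$ are nonincreasing in the mean. The expression is thus largest when every $\eta_i=\lambda_n'$. Finally,
$$F_k^j-(F_k-F_s)^j\le jF_sF_k^{j-1}\le F_s/(1-F_k).\qquad\square$$

### 7.3 Attainability in Theorems 3.1 and 3.2

We first record some consequences of the assumptions. By (T2) and Gronwall's inequality, for every fixed $C$,
$$f(y)/f(x)\to1\quad\text{uniformly over } f(x)\ge n^{-C},\ \|x-y\|\le n^{-1/C}.\tag{7.2}$$
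Summing over dyadic shells, and using Potter's bounds under (T4), gives
$$\mathbb P_f(f(X_1)<2t)\le t^{1-\xi+o(1)}\ \text{ under (T3)},\qquad \mathbb P_f(f(X_1)<2t)\le Ct|\mathcal L_t|\ \text{ under (T4)}.\tag{7.3}$$

In both theorems $c=n^{-\beta/(\beta+d)+o(1)}$. Under (T4) we have $|\{t\le f<2t\}|\asymp|\mathcal L_t|$. Also $|\mathcal L_t|/|\mathcal L_c|=(c/t)^{\xi+o(1)}$ when $c/t\to\infty$, and $|\mathcal L_c|^{a-1}=(c^{1-a})^{\xi+o(1)}$. Therefore
$$|\mathcal L_{c^{a'}}|\ll|\mathcal L_c|^a\ll|\mathcal L_{c^{a''}}|\tag{7.4}$$
for fixed $1<a'<a<a''$. In the setting of Theorem 3.2, the same holds for the exponents $\bar a_n(b'),\bar a_n(b),\bar a_n(b'')$ with $0<b'<b<b''$.

Now take $G=\mathcal L_t$ with $t=c^a$, where $a>1$ is fixed or $a=\bar a_n(b)$. By (7.2), for large $n$ we have $f<2t$ on $B(x,3\rho)$ for every $x\notin G$. Suppose that $B(x,\rho)$ contains $k$ of the $n$ observations for some $x\notin G$. Then $k$ observations lie in $\{f<2t\}$, all within $2\rho$ of one of them. The probability of this is at most
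$$n\,\mathbb P_f(f(X_1)<2t)\,\frac{(2nt|B(0,2\rho)|)^{k-1}}{(k-1)!}\ \le\ c^{\,k(a-1)-a\xi-d/\beta+o(1)}.\tag{7.5}$$
Here we used (7.3), the identity $ntr^d=\lambda_nt/(\kappa c)$, and $(C\lambda_n)^{k-1}/(k-1)!\le e^{C\lambda_n}=n^{o(1)}$. Also $\mathbb P(n^*>n)\to0$.

Under (T4), Markov's inequality and Fubini's theorem give
$$\mathbb E_f\big|\{x\notin G:\mathcal N(B(x,3\rho))\ge s\}\big|\le\frac{n|B(0,3\rho)|}{s}\,\mathbb P_f(f(X_1)<2t)\le C\,\frac{\lambda_n}{s}\,\frac tc\,|\mathcal L_t|.\tag{7.6}$$
This is $o(|\mathcal L_t|)$ if $\lambda_n/s$ is bounded.

*Theorem 3.1.* The exponent in (7.5) has a positive limit when $a>a_k$, so the alarm probability tends to zero. Report $\hat C^{\rm inc}$ with probability $\min\{1,\alpha/F_k(\lambda_n')\}$, and $\mathbb R^d$ otherwise. This region is honest by Proposition 3.2. Hence
$$\liminf\pi_n^{\rm inc}(c^a)\ge\min\{1,\alpha/F_k(\lambda\kappa_T/\kappa)\},$$
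and we let $T\to\infty$.

For the volume, argue in the same way with $\hat C^{\rm vol}$, $s=1$, and the core $\mathcal L_{c^{a'}}$ for some $a'\in(a_k,a)$. The error bound is now $A_k(\lambda_n')$. By (7.4)–(7.6), $|\hat C^{\rm vol}|\le|\mathcal L_c|^a$ with probability tending to one.

*Theorem 3.2.* Take $k=\lceil\zeta\lambda_n\rceil$ and $a=\bar a_n(b)$. The exponent in (7.5) tends to $\theta(\zeta b-1)$, which is positive if $\zeta>1/b$.

If $b>1$, choose $\zeta\in(1/b,1)$ and then $T$ with $\kappa_T/\kappa>\zeta$. Then $F_k(\lambda_n')\to0$, so $\hat C^{\rm inc}$ is honest for large $n$.

If $b>1/e$, use the core with exponent $\bar a_n(b')$, where $1/e<b'<b$. Choose $\zeta$ with $\max(1,1/b')<\zeta<e$, and $T$ with $\zeta'=\zeta\kappa/\kappa_T<e$. Since $I(\zeta')<1=I(0)$, there is $\delta\in(0,1)$ with $I(\delta)>I(\zeta')$. With $s=\lceil\delta\lambda_n'\rceil$, Cramér's theorem gives
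$$\frac{F_s(\lambda_n')}{1-F_k(\lambda_n')}=\exp\big\{-\lambda_n'\big(I(\delta)-I(\zeta')+o(1)\big)\big\}\to0 .$$
So $\hat C^{\rm vol}$ is honest for large $n$, and (7.4)–(7.6) give the volume bound. $\square$

### 7.4 Reduction to Poisson counts

For $S\subset\{1,\dots,N\}$, let $Q_S$ be the law of independent variables $Y_i\sim{\rm Poi}(\mu+\nu\mathbf 1\{i\in S\})$, $i\le N$. The next lemma turns an honest region into a multiple test in this model.

**Lemma 7.1.** *Assume (T1), (T2) and $c\to0$, and fix a bump $\psi$. There is a constant $W$ with the following property. Let $t\ge n^{-C}$ and $h\le n^{-1/C}$. Let $x_1,\dots,x_N$ have pairwise distances at least $Wh$ and satisfy $\max(t,c-Lh^\beta)\le f(x_i)<c$. With $n'=n+n^{2/3}$, put*
$$\nu=n'Lh^{\beta+d}\int\psi,\qquad \mu=\frac{n'th^d}{2\|\psi\|_\infty}\int\psi,$$
*and let $J\nu=o(\sqrt n)$. For every honest $\hat C$ there is a randomized set $\mathcal R=\mathcal R(Y)\subset\{1,\dots,N\}$ such that*
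$$\max_{\#S\le J}Q_S(\mathcal R\cap S\ne\emptyset)\le\alpha+o(1).\tag{7.7}$$
*Moreover, the law of $\mathcal R$ under $Q_\emptyset$ is within $o(1)$ in total variation of the law of $\{i:x_i\notin\hat C\}$ under $\mathbb P_f$.*

*Proof.* Let $\psi$ be supported in $B(0,T_0)$. Choose $U$ with $2L\|D^\ell\psi\|_\infty U^{-\gamma}<(L-[f])/2$, and set $W=2T_0+U$. Put $\psi_i=\psi((\cdot-x_i)/h)$ and $q_i=(c-f(x_i))/(Lh^\beta)\in(0,1]$. Fix a smooth density $\phi$ supported in the unit ball. For $\#S\le J$ define
$$\Delta_S=Lh^\beta\sum_{i\in S}q_i\psi_i,\qquad w=\int\Delta_S=o(n^{-1/2}),\qquad g_S=f+\Delta_S-w\phi .$$
Since $f$ is positive and continuous and $c\to0$, we have $\min_i\|x_i\|\to\infty$. So for large $n$, $g_S$ is a density with $g_S(x_i)=c$ for all $i\in S$.

We next bound the Hölder quotient of $g_S$ at a pair $x,y$. The term $w\phi$ contributes $o(1)$. If $\|x-y\|\ge Uh$, then $\Delta_S$ contributes less than $(L-[f])/2$. If $\|x-y\|<Uh$, the pair meets the support of at most one $\psi_i$. If it meets none, $\Delta_S$ contributes nothing. If it meets one, $\Delta_S$ contributes at most $L[\psi]<L$, and $f$ contributes $o(1)$ by (T1). Hence $g_S\in\Sigma$ for large $n$.

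Given $Y$, build a point process as follows. For each $i$, draw ${\rm Bin}(Y_i,q_i)$ points from the density proportional to $\psi_i$. Add an independent Poisson process of intensity
$$n'\Big(f-\frac{t}{2\|\psi\|_\infty}\sum_{i\le N}q_i\psi_i\Big),$$
which is nonnegative by (7.2). The construction does not involve $S$, and under $Q_S$ it yields a Poisson process of intensity $n'(f+\Delta_S)$. The squared Hellinger distance from this process to the Poisson process of intensity $n'g_S$ is at most
$$n'\int\big(\sqrt f-\sqrt{f-w\phi}\big)^2=O(nw^2)=o(1).$$

With probability tending to one, the latter process has at least $n$ points. Then $n$ of them, drawn at random without replacement, form an iid sample from $g_S$. Apply $\hat C$ to $n$ points so drawn from the constructed process, and set $\mathcal R=\{i:x_i\notin\hat C\}$. If there are fewer than $n$ points, set $\mathcal R=\emptyset$. Honesty at $g_S$ gives (7.7), and $g_\emptyset=f$ gives the last assertion. $\square$

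Let $\Gamma(y)=e^{-\nu}(1+\nu/\mu)^y$ be the likelihood ratio of one count, and write $\mathbb E_0$ for expectation under $Q_\emptyset$.

**Lemma 7.2.** *Suppose that (7.7) holds.*

*(a) Let $k\ge1$ be fixed. If $\nu\to\nu_0\in(0,\infty)$, $\mu\to0$, $N\mu^{k-1}\to\infty$ and $J\to\infty$, then*
$$\limsup Q_\emptyset(\#\mathcal R=N)\le\frac{\alpha}{F_k(\nu_0)},\qquad \limsup\frac{\mathbb E_0\#\mathcal R}{N}\le\frac{\alpha}{A_k(\nu_0)}.$$

*(b) Suppose there are $j=j_n\to\infty$ with $2j\le J$, and $p=p_n\in(1,2]$, such that $j^pN^{1-p}\,\mathbb E_0\Gamma(Y_1)^p\to0$. Then $\limsup Q_\emptyset(\#\mathcal R=N)\le\alpha$. If also $je^{-\nu}\to\infty$, then $\limsup\mathbb E_0\#\mathcal R/N\le\alpha$.*

*Proof.* (a) Let $0\le z\le k-1$ be an integer, and add $z$ to a uniformly chosen coordinate of $Y\sim Q_\emptyset$. The new law has likelihood ratio
$$\frac1N\sum_{i\le N}\frac{Y_i(Y_i-1)\cdots(Y_i-z+1)}{\mu^z}$$
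with respect to $Q_\emptyset$. Its mean is one, and its variance is at most $C/(N\mu^z)\to0$. The operation therefore changes $Q_\emptyset$ by $o(1)$ in total variation. Markov kernels contract total variation, so the same holds for any fixed number of such operations.

Fix $j$. Let $I_1,\dots,I_j$ be uniform on $\{1,\dots,N\}$ and $\omega_1,\dots,\omega_j$ be ${\rm Poi}(\nu)$, all independent. Starting from $Q_\emptyset$, add $\omega_l$ to coordinate $I_l$ for each $l$. The indices are distinct with probability $1-o(1)$. Given distinct indices, the data have law $Q_S$ with $S=\{I_1,\dots,I_j\}$. Thus $\mathbb P(\mathcal R\cap S\ne\emptyset)\le\alpha+o(1)$.

Given $\omega\in\{0,\dots,k-1\}^j$, the data have law within $o(1)$ of $Q_\emptyset$. For $j=1$, the event $\#\mathcal R=N$ implies $I_1\in\mathcal R$. Hence $\alpha+o(1)\ge F_k(\nu)\,Q_\emptyset(\#\mathcal R=N)$.

For general $j$, suppose in addition that $\omega_l=0$ for some $l$. Given $\omega$, the index $I_l$ is then independent of the data, so
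$$\mathbb P(I_l\in\mathcal R\mid\omega)=\mathbb E(\#\mathcal R/N\mid\omega)=\mathbb E_0\#\mathcal R/N+o(1).$$
These finitely many values of $\omega$ have total probability $F_k(\nu)^j-(F_k(\nu)-e^{-\nu})^j$. Pass to the limit and maximize over $j$.

(b) Since $\mathbb E_0\Gamma^p\ge1$, the hypothesis forces $j<N$ eventually. Put each index in $S$ independently with probability $j/N$. Then $1\le\#S\le2j$ with probability tending to one, and $\mathbb P(\mathcal R\cap S\neq\emptyset)\le\alpha+o(1)$.

The marginal law of $Y$ has density $\prod_i\{1+(j/N)(\Gamma(Y_i)-1)\}$ with respect to $Q_\emptyset$. For $x\ge-1$ we have $(\sqrt{1+x}-1)^2\le\min(x^2,|x|)\le|x|^p$. The squared Hellinger distance from this law to $Q_\emptyset$ is therefore at most
$$N(j/N)^p\,\mathbb E_0|\Gamma-1|^p\le2j^pN^{1-p}\,\mathbb E_0\Gamma^p\to0 .$$
This proves the first assertion.

Given $Y$, the events $\{i\in S\}$ are independent. Since $\Gamma\ge e^{-\nu}$, each has conditional probability at least $je^{-\nu}/N$. For every $\delta>0$ it follows that
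$$\alpha+o(1)\ge\big(1-\exp(-\delta je^{-\nu})\big)\,Q_\emptyset(\#\mathcal R\ge\delta N).$$
If $je^{-\nu}\to\infty$, this gives $\limsup\mathbb E_0\#\mathcal R/N\le\alpha+\delta$. $\square$

### 7.5 Lower bounds in Theorems 3.1 and 3.2

Let $t=c^a$, with $a>1$ fixed or $a=\bar a_n(b)$, and let $Z=\{t\le f<2t\}$. For $u\in[0,Wr)^d$ put $Z_u=Z\cap(u+Wr\mathbb Z^d)$. Then
$$\int\#Z_u\,du=|Z|,\qquad \int\mathbb E_f\#(Z_u\setminus\hat C)\,du=\mathbb E_f|Z\setminus\hat C|.$$
Call $u$ *good* if $\#Z_u\ge|Z|/((Wr)^d\log n)$. Good offsets exist, and the others contribute at most $|Z|/\log n$ to either integral.

Take any sequence of good offsets and any sequence of honest regions. Apply Lemma 7.1 to the points of $Z_u$, with $h=r$. Since $Lr^\beta=c$,
$$\nu=(\sigma+o(1))\lambda_n,\qquad \nu/\mu=2\|\psi\|_\infty c^{1-a},\qquad N\ge c^{-a\xi-d/\beta+o(1)}.\tag{7.8}$$
The conclusions of Lemma 7.2 transfer to regions in two ways.

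* If $t'\ge2t$, then $\hat C\subset\mathcal L_{t'}$ excludes all of $Z_u$ from $\hat C$. A bound on $\limsup Q_\emptyset(\#\mathcal R=N)$ is thus a bound on $\limsup\pi_n^{\rm inc}(t')$.
* A bound on $\limsup\mathbb E_0\#\mathcal R/N$ holds uniformly over good offsets, because the sequence was arbitrary. It therefore bounds $\limsup\mathbb E_f|Z\setminus\hat C|/|Z|$. If $v=o(|Z|)$, then $|\hat C|\le v$ implies $|Z\setminus\hat C|\ge(1-o(1))|Z|$. So the same bound holds for $\limsup\pi_n^{\rm vol}(v)$.

We use an exponent slightly larger than the one in the theorem, namely $a''\in(a,a_{k-1})$ or $\bar a_n(b'')$ with $b''>b$. The condition $t'\ge2t$ then holds for large $n$, and $v=o(|Z|)$ follows from (7.4).

*Theorem 3.1.* By (7.8), $\mu\to0$ and
$$N\mu^{k-1}\ge c^{\,a''(k-1-\xi)-(k-1+d/\beta)+o(1)}\to\infty .$$
Indeed, the exponent is negative for $k=1$, and it is negative for $k\ge2$ because $a''<a_{k-1}$. Lemma 7.2(a) with $J=\log n$ gives the bounds $\alpha/F_k(\sigma\lambda)$ and $\alpha/A_k(\sigma\lambda)$. Let $\sigma\downarrow1$.

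*Theorem 3.2.* Put $\Lambda=\log(1+\nu/\mu)$. By (7.8),
$$\Lambda\sim b''\theta\log(1/c)/\lambda_n\to\infty,\qquad \mu=o(\nu),\qquad \frac{\log N}{\Lambda}\ge(1-o(1))\frac{\lambda_n}{b''}.$$
For fixed $z>0$ take $p=1+z/\Lambda$, which tends to 1. Then
$$\log\mathbb E_0\Gamma^p=\mu\{(1+\nu/\mu)^p-1\}-p\nu\le(\mu+\nu)(e^z-1).$$
Consequently
$$\log\big(j^pN^{1-p}\mathbb E_0\Gamma^p\big)\le p\log j+\lambda_n\{\sigma(e^z-1)-z/b''+o(1)\}.$$

If $b<1$, choose $b''$ and $\sigma$ with $\sigma b''<1$, and take $j=\lambda_n$ and $z$ small. The right side tends to $-\infty$.

If $b<1/e$, choose $b''$ and $\sigma$ with $\sigma eb''<1$, and take $j=\nu e^\nu$ and $z=1$. The right side is $\lambda_n\{\sigma e-1/b''+o(1)\}\to-\infty$, and $je^{-\nu}\to\infty$.

In both cases $J=2j$ satisfies $J\nu=n^{o(1)}$. Lemma 7.2(b) gives the bound $\alpha$ for inclusion and for volume, respectively. Together with Section 7.3, this proves both theorems. $\square$

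### 7.6 Proof of Theorem 3.3

*Lower bound.* Take $b_0$ so small that $t=(1-2b_0\epsilon_n)c\ge c/2$, and define $h$ by $Lh^\beta=c-t$. Then
$$h^{2\beta+d}=\frac{(2b_0)^{2+d/\beta}\,c\log n}{\kappa L^2n}.$$
For large $n$ we have $f>c$ on the unit ball. Every line through that ball parallel to the last coordinate axis therefore meets $\mathcal M_t$. So $\mathcal M_t$ contains $N\ge C^{-1}h^{1-d}\ge n^{1/(4\beta+2d)}$ points at pairwise distances at least $Wh$.

Apply Lemma 7.1 with $J=2\log n$. This is allowed because $\nu\le n^{\beta/(2\beta+d)+o(1)}$. We have
$$\log\mathbb E_0\Gamma^2=\nu^2/\mu\le Cb_0^{2+d/\beta}\log n,$$
with $C$ independent of $b_0$. For small $b_0$, Lemma 7.2(b) applies with $p=2$ and $j=\log n$. None of the $N$ points lies in $\mathcal L_{(1-b_0\epsilon_n)c}$, which proves the first assertion.

*Upper bound.* We use the Vapnik–Chervonenkis relative deviation inequalities (Boucheron et al., 2005, Theorem 5.1). They imply that for every distribution $P$, with probability at least $1-1/n$, the empirical measure $P_n$ satisfies
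$$\big|\sqrt{P_n(B)}-\sqrt{P(B)}\big|\le C_d\sqrt{\log n/n}\qquad\text{for all balls }B.$$
We work on this event.

Let $h=r\epsilon_n^{1/\beta}$, so that $Lh^\beta=c\epsilon_n$ and $\log n/(nh^d)=\kappa c\epsilon_n^2$. For $1\le i\le\ell+1$ put $\hat f_i(x)=P_n(B(x,ih))/|B(x,ih)|$. Choose weights with $\sum_iw_i=1$ and $\sum_iw_ii^l=0$ for $1\le l\le\ell$, and put $\hat f=\sum_iw_i\hat f_i$.

For $g\in\Sigma$, Taylor's formula gives $|\mathbb E_g\hat f-g|\le Cc\epsilon_n$. We also have $|\hat f_i^{1/2}-(\mathbb E_g\hat f_i)^{1/2}|\le C\epsilon_n\sqrt c$. Hence $|\hat f-g|\le C_1c\epsilon_n$ wherever $\max_i\hat f_i<2c$, with $C_1$ independent of $g$. The region
$$\hat C=\{\hat f\ge c-C_1c\epsilon_n\}\cup\{\max_i\hat f_i\ge2c\}\tag{7.9}$$
therefore contains $\mathcal L_c(g)$, and it is honest for large $n$.

Now let $g=f$ and $f(x)<(1-2C_1\epsilon_n)c$. By (7.2), $f\le3c/2$ on $B(x,(\ell+1)h)$, so $\max_i\hat f_i(x)<2c$ for large $n$. Then $\hat f(x)<c-C_1c\epsilon_n$, and $x\notin\hat C$. Take $b_1=2C_1$. $\square$

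## 8 Appendix

Fix a smooth compactly supported function $\chi$ with $0\le\chi\le1$ and $\chi=1$ on the unit ball. Put $\chi_R=\chi(\cdot/R)$.

**Lemma 8.1.**

*(a) $0<\kappa<\infty$, and $\kappa_T\uparrow\kappa$ as $T\to\infty$.*

*(b) If $g\ge0$ is integrable and $[g]<\infty$, then $[g\chi_R]\le[g]+O(R^{-\gamma})$ as $R\to\infty$.*

*(c) There are bumps with integral arbitrarily close to $\kappa$.*

*(d) If $\beta=d=2$, then $\kappa=7\pi/6$.*

*Proof.* On $B(x,1)$, a function $g\ge0$ differs from its Taylor polynomial of degree $\ell$ at $x$ by at most $[g]$. All norms on these polynomials are equivalent, so
$$\max_{l\le\ell}\|D^lg(x)\|\le C\Big([g]+\int_{B(x,1)}g\Big).\tag{8.1}$$

(a) The function $\chi_R$ is admissible for large $R$, so $\kappa_T\le\kappa<\infty$. Take admissible $\psi_T$ with $\int_{B(0,T)}\psi_T\le\kappa_T+1/T$. By (8.1) and the Arzelà–Ascoli theorem, a subsequence converges locally in $C^\ell$ to an admissible $\psi$. Fatou's lemma gives $\kappa\le\int\psi\le\lim\kappa_T$. The integral is positive because $\psi$ is continuous and $\psi(0)=1$.

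(b) By (8.1), the derivatives of $g$ up to order $\ell$ are bounded. In the Leibniz expansion of $D^\ell(g\chi_R)$, the term $\chi_RD^\ell g$ has $\gamma$-Hölder constant at most $[g]+O(R^{-\gamma})$. Every other term has supremum norm and Lipschitz constant $O(1/R)$.

(c) Take the minimizer $\psi$ from (a) and consider $(\psi\chi_R)(\cdot/z)$ with $z>1$. Its integral is at most $z^d\kappa$. By (b), its seminorm is less than one for large $R$.

(d) For admissible $\psi$ and $z\in\mathbb R$, let $\bar\psi(z)$ be the average of $\psi(zu)$ over unit vectors $u$. This function is even and nonnegative, $\bar\psi(0)=1$, and $\bar\psi'$ is 1-Lipschitz. Hence $\bar\psi(z)\ge1-z^2/2$ on $[0,1]$. Nonnegativity gives $(\bar\psi')^2\le2\bar\psi$, so $(2\bar\psi)^{1/2}$ is 1-Lipschitz. Therefore $\bar\psi(z)\ge(2-z)^2/2$ on $[1,2]$.

The radial function that equals these lower bounds and vanishes for $\|x\|\ge2$ is $C^1$, and its Hessian has eigenvalues in $[-1,1]$ almost everywhere. It is thus a minimizer, and its integral is $2\pi(3/8+5/24)=7\pi/6$. $\square$
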